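# Boundedness of the penalty parameter in augmented Lagrangian filter methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the augmented Lagrangian filter method of Leyffer and Vanaret, without its optional steps, keeps the penalty parameter bounded at a regular solution. It need not. With a BFGS inner solver and initial penalty 100, the penalty tends to infinity from almost every starting point of a strictly convex problem in one variable. We then give two sharp conditions for boundedness. Both concern runs that converge, with vanishing residuals, to a point satisfying second-order sufficiency, and both measure dual infeasibility by the projected gradient. Neither needs a constraint qualification or strict complementarity. If one of the two restoration tests is replaced by a relative test, we find the exact threshold for the accuracy of the inner solver. If both tests are replaced, we characterize the filter envelopes for which any fixed relative accuracy suffices. For envelopes of finite area, Cauchy decrease is enough.

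**Keywords** Augmented Lagrangian · Filter methods · Penalty parameter · Second-order sufficiency

**Mathematics Subject Classification** 90C30

## 1 Introduction

Augmented Lagrangian methods reduce a constrained problem to a sequence of bound-constrained problems that can be solved by iterative methods. Their advantage over the quadratic penalty method is that the penalty parameter need not tend to infinity, so the subproblems need not become arbitrarily ill conditioned. Whether an implementation has this advantage depends on its rules for updating the multipliers and the penalty.

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\quad x\in X,\tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $X$ is a closed, possibly unbounded box with nonempty interior. Norms are Euclidean. The augmented Lagrangian is

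$$\mathcal L_\rho(x,y)=f(x)-y^Tc(x)+\tfrac\rho2\|c(x)\|^2 .$$

For $x\in X$, we measure primal and dual infeasibility by

$$\eta(x)=\|c(x)\|,\qquad \omega(x,y)=\operatorname{dist}\bigl(-\nabla_x\mathcal L_0(x,y),N_X(x)\bigr),$$

where $N_X$ is the normal cone, and we write $r=\eta+\omega$. Thus $\omega$ is the norm of the projected gradient (Calamai and Moré 1987). With $P_X$ the projection onto $X$, we also use

$$\nu(x,y)=\|x-P_X(x-\nabla_x\mathcal L_0(x,y))\|\le\omega(x,y).$$

Leyffer and Vanaret (2020) use $\nu$ in place of $\omega$. The two agree when there are no bounds, as in all examples of Sect. 3. Remark 3 discusses the general case.

### 1.1 Bounded penalty parameters

For the classical method with forcing sequences, Conn et al. (1991) prove that the penalty stays bounded when the iterates converge to a regular solution. Andreani et al. (2007) and Birgin et al. (2012) prove related results for safeguarded methods. Fernández and Solodov (2012) obtain local convergence with a bounded penalty under second-order sufficiency alone, and Izmailov et al. (2015) treat noncritical multipliers. These results require each subproblem to be solved to a tolerance tied to a forcing sequence or to the current residual. Cruder inner solves have been analyzed with a penalty that is fixed in advance, for example by Jakovetić et al. (2015) for strongly convex consensus problems and by Liu et al. (2026) for a linearized method.

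Leyffer and Vanaret (2020), extending Friedlander and Leyffer (2008), dispense with tolerances. They update the multipliers as soon as the pair $(\eta,\omega)$ is acceptable to a filter, and they double the penalty whenever a restoration phase is called. Baraldi et al. (2024) develop a filter approach for ADMM. The analysis of Leyffer and Vanaret allows both bounded and unbounded penalties, and does not say which case occurs at a regular solution.

We ask whether the filter keeps the penalty bounded, as the forcing sequences that it replaces do. Our answer has three parts.

1. It does not, even for strictly convex quadratic programs (QPs) with linearly independent constraints. Theorem 1 treats the published restoration tests with a BFGS inner solver. Theorem 2, for filter constants $\beta\ge0.9$, treats conjugate gradients with a test that waits until the filter rejects a nearly stationary point.
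2. If that test replaces the second published test, there is a sharp threshold for the accuracy of the inner solver (Theorem 3). For $\beta\ge5/9$, the threshold is a ninefold reduction of the optimality gap of the subproblem.
3. If it replaces both published tests, every fixed relative accuracy suffices exactly when the vertical edge of the filter envelope is bent so that it approaches the axis $\eta=0$. If the envelope encloses a finite area, Cauchy decrease suffices (Theorem 4).

The positive results assume that the run converges, with vanishing residuals, to a point satisfying second-order sufficiency. They make no other regularity assumption. To our knowledge, they are the first boundedness results of this generality in which a multiplier update does not require the subproblem to be solved to a residual tolerance.

Section 2 states the method, Sect. 3 contains the counterexamples, and Sect. 4 proves the boundedness results. Section 5 lists open questions.

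## 2 The filter method and its variants

We fix constants $0<\beta,\gamma<1$ and $\tau>0$, and describe the three components that we vary.

### 2.1 Filter envelopes

**Definition 1** (*Envelope and Acceptance*) An envelope is a nonincreasing function $\varphi:[0,\infty)\to(0,\beta]$ with $\varphi(1)=\beta$. A filter $\mathcal F$ is a finite list of pairs $(\eta_l,\omega_l)$ with $\eta_l>0$. With $r_l=\eta_l+\omega_l$, a pair $(\eta,\omega)$ is acceptable if

$$\eta\le\varphi(\omega/r_l)\,\eta_l\quad\text{or}\quad\omega\le\omega_l-\gamma\eta\qquad\text{for every entry of }\mathcal F.\tag{2.1}$$

The published filter has $\varphi\equiv\beta$. An envelope of finite area is $\varphi(t)=\beta\min\{1,(\Gamma/t)^2\}$ with $\Gamma\ge1$. It differs from the published one only when $\omega>\Gamma r_l$. Because $\varphi>0$, a restoration phase that drives $\eta$ to zero with $\omega$ bounded still finds an acceptable point. Dominated entries do not affect (2.1), so we do not remove them.

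### 2.2 Switching to restoration

Let $U=\max\{\eta_l,\omega_l/\gamma\}$, where $l$ is the entry with the smallest $\omega_l$, and ties are broken by the smallest $\eta_l$. Let $\eta_{\min}$ be the smallest $\eta_l$ in the filter. For a trial point with residuals $(\hat\eta,\hat\omega)$, we consider three tests:

- **(S1)** $\hat\eta\ge\beta U$.
- **(S2)** $\hat\omega\le\epsilon$ and $\hat\eta\ge\beta\eta_{\min}$, where $\epsilon\ge0$ is a constant.
- **(S3)** $(\hat\eta,\hat\omega)$ is not acceptable, and $\hat\omega\le\tau\hat\eta$.

Tests (S1) and (S2) are conditions (3.7) and (3.8) of Leyffer and Vanaret (2020). Test (S3) is a relative form of (S2) that applies only to rejected points. A similar comparison of the two residuals serves as a stopping rule in Dostál (2005). Test (S3) alone makes the inner iteration finite if the solver drives $\hat\omega$ to zero: otherwise $\hat\eta<\hat\omega/\tau\to0$, and the trial points become acceptable.

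### 2.3 Complete algorithm

As in the convergence analysis of Leyffer and Vanaret, we omit the optional second-order step. We also omit their optional penalty estimate, which can only raise the penalty.

> **Algorithm 1: Augmented Lagrangian Filter Method**
>
> Given $x^{(0)}\in X$ with $\eta_0>0$, $y^{(0)}$, and $\rho_0>0$, set $\mathcal F_0=\{(\eta_0,\omega_0)\}$. For $k=0,1,\dots$, while $r_k>0$:
>
> 1. Starting from $\hat x^{(0)}=x^{(k)}$, generate trial points $\hat x^{(1)},\hat x^{(2)},\ldots\in X$ along which $\mathcal L_{\rho_k}(\cdot,y^{(k)})$ does not increase. For each trial point $\hat x$, set $\hat y=y^{(k)}-\rho_kc(\hat x)$, $\hat\eta=\eta(\hat x)$, and $\hat\omega=\omega(\hat x,\hat y)$.
>    - If a switching test holds, set $\rho_{k+1}=2\rho_k$, obtain an acceptable $(x^{(k+1)},y^{(k+1)})$ by restoration, and go to step 2.
>    - Otherwise, if $(\hat\eta,\hat\omega)$ is acceptable, set $(x^{(k+1)},y^{(k+1)},\rho_{k+1})=(\hat x,\hat y,\rho_k)$ and go to step 2.
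> 2. Form $\mathcal F_{k+1}$ by adding $(\eta_{k+1},\omega_{k+1})$ to $\mathcal F_k$ if $\eta_{k+1}>0$.

### 2.4 Accuracy of the inner minimization

We use two conditions on the first trial point. Write $\ell_k=\mathcal L_{\rho_k}(\cdot,y^{(k)})$. The first condition reduces the optimality gap by a fixed factor:

$$\ell_k(\hat x^{(1)})-D_k\le q^2\bigl(\ell_k(x^{(k)})-D_k\bigr),\qquad D_k=\inf_{X\cap B}\ell_k>-\infty.\tag{G}$$

Here $0<q<1$, and $B$ is a fixed neighborhood of the solution under study, possibly $\mathbb R^n$. The second condition is Cauchy decrease, with a constant $\sigma>0$:

$$\ell_k(x^{(k)})-\ell_k(\hat x^{(1)})\ge\frac{\sigma}{\rho_k}\bigl\|x^{(k)}-P_X\bigl(x^{(k)}-\nabla\ell_k(x^{(k)})\bigr)\bigr\|^2.\tag{C}$$

For bounded iterates, (C) is satisfied by one projected gradient step whose step size is a small fixed multiple of $1/\rho_k$. Leyffer and Vanaret write their Cauchy condition without the square. We need the square, because the decrease available on a strictly convex quadratic is of the order of the squared gradient.

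## 3 Unbounded penalty parameters

All problems in this section have $X=\mathbb R^n$ and the form

$$\text{minimize }\tfrac h2\,c(x)^TMc(x)\quad\text{subject to } c(x):=Jx=0,\tag{3.1}$$

where $h>0$, $M$ is symmetric positive definite, and $J$ is diagonal and positive definite. The solution is $(x,y)=(0,0)$. As Leyffer and Vanaret suggest, restoration minimizes $\eta$ and applies the first-order multiplier update. It therefore returns $(0,y^{(k)})$, which is acceptable and is not added to the filter.

For an iterate with penalty $\rho$, put $t=h/\rho$ and $z=(hMc-y)/\rho$. Then $\eta=\|c\|$ and $\omega=\rho\|Jz\|$. A trial point generated from the state $(c,z)$ satisfies

$$(I+tM)\hat c=\hat z-z+tMc.\tag{3.2}$$

The inner iteration starts at $\hat z=p:=c+z$, and the exact minimizer of the subproblem has $\hat z=0$. Restoration, together with the doubling of $\rho$, maps $(c,z)$ to $(0,(z-tMc)/2)$.

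### 3.1 The published method

**Theorem 1** *Apply Algorithm 1 with $\varphi\equiv\beta$, tests (S1) and (S2), and $\rho_0=100$ to*

$$\text{minimize }\tfrac12x^2\quad\text{subject to } x=0.$$

*Let the inner solver be BFGS, started from the identity in each outer iteration, with an Armijo search (constant $10^{-4}$) that repeatedly halves the unit step. Then, for all $\beta,\gamma,\epsilon$ and almost every $(x^{(0)},y^{(0)})$, the run is infinite and $\rho_k\to\infty$.*

**Proof** Let $\rho=100\cdot2^i$. In the first step, the Armijo condition reads $\alpha(1+\rho)\le2(1-10^{-4})$, so $\alpha=2^{-6-i}$ and $\alpha\rho=25/16$. With $\mu=9/16+\alpha$, the first trial point is

$$\begin{pmatrix}\hat x\\ \hat z\end{pmatrix}=-A\begin{pmatrix}x\\ z\end{pmatrix},\qquad A=\begin{pmatrix}9/16&25/16\\ \mu&\mu\end{pmatrix}.$$

The second trial point is the exact minimizer. The matrix $A$ is positive and invertible, and $(A^2)_{11}>306/256>1$. Hence its Perron eigenvalue exceeds one. Repeated application of $A$ gives $|x|\to\infty$ unless the state lies on the other eigenline, which contains no nonzero point with $xz\ge0$.

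Call a state regular if $xz\ge0$ and $y\neq0$. If $y\ne0$, then both the exact minimizer and the restored point are regular. The first trial point from a regular state is also regular, because $\hat x\hat z>0$ and $|\hat x|<3|\hat z|$, so that $\hat y=\hat x-\rho\hat z\neq0$.

We exclude the starting points on the second eigenline of the initial matrix $A$, and those for which $x$, $y$, or $p$ vanishes somewhere on the orbit under $-A$. These points form countably many lines. From any other starting point, $y^{(k)}\ne0$ for all $k$, and the run is infinite.

Suppose that there are finitely many switches, and consider the run after the last one, or the whole run if there is none. Acceptance by the initial filter entry bounds $|x^{(k)}|$, so some first trial point is rejected. The exact minimizer that follows is accepted, because an unacceptable exact minimizer satisfies (S2).

After an exact minimizer with $\eta=R$ is accepted, $U=R$. The next trial point has $\hat\eta=9R/16$. Since (S1) fails, $9/16<\beta$. If this trial point is rejected, another exact minimizer is accepted, and $R$ is divided by $1+\rho$. Once $R=\eta_{\min}$, the first trial point is acceptable. Thus, at some stage, a first trial point is accepted directly after an exact minimizer. The trial point after it has $\hat\eta=(A^2)_{11}R>U$, so (S1) holds. This is a contradiction. □

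### 3.2 Rejection of the exact minimizer

Theorem 1 might suggest that the switching tests are merely too eager. In the next example, restoration is called only when the filter rejects the exact minimizer of the subproblem.

**Theorem 2** *Let $0.9\le\beta<1$, and let $\gamma,\tau,\rho_0$ be arbitrary. Apply Algorithm 1 with $\varphi\equiv\beta$, test (S3) only, and conjugate gradients as inner solver. There are a problem (3.1) with $n=2$ and a nonempty open set of starting points for which the iterates converge to the solution and $\rho_k\to\infty$.*

**Proof** Take $J=\Theta\operatorname{diag}(1,\sqrt\lambda)$. The first trial point is the Cauchy point, and the second is the exact minimizer. We first calculate with $t=0$, in the limit $\lambda\to0$. The scale $\Theta$ will be chosen after $\lambda$, so large that $\gamma\hat\eta$ and $\tau\hat\eta$ are negligible beside the nonzero values and differences of $\omega$ used below.

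At the Cauchy point, $\hat z=S(p)$ is the component of $p$ orthogonal to $J^2p$:

$$S(a,b)=\frac{(1-\lambda)ab}{a^2+\lambda^2b^2}\,(-\lambda b,\;a).$$

Write $[b;u]$ for a vector $(\lambda(ub+o(1)),\,b+o(1))$. Then, for nonzero $a,b,u$,

$$S([b;u])\to\frac{b\,(-u,u^2)}{1+u^2},\qquad S\bigl((a,b)+o(1)\bigr)=[b;-b/a].$$

Suppose that $z\to(0,Z)$ and $p=[P;u]$. Put $a=-Pu/(1+u^2)$, $e=Pu^2/(1+u^2)-Z$, and $Z_i=Z+ie$. By (3.2), three successive accepted Cauchy points are

$$\begin{aligned}z_1&\to(a,Z_1),&z_2&=[Z_2;-Z_2/(2a)],&z_3&=[Z_3;Z_3/a],\\ c_1&\to(a,e),&c_2&\to(-a,e),&c_3&\to(0,e).\end{aligned}\tag{3.3}$$

The fourth Cauchy point has $z_4=S([Z_4;u_4])$ and $c_4=z_4-z_3$, where $u_4=(4Z_3^2+Z_2^2)/(2aZ_4)$. Note that $\|Jz_i\|/\Theta$ tends to zero for $i=2,3$ and has a positive limit for $i=1,4$. Hence the second point is acceptable to the first, and the fourth is rejected by the third if $\lim\|c_4\|>|e|$.

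Choose $u\ge2$ with $u<\beta/\sqrt{1-\beta^2}<2u$, and put $E=u^2/(1+u^2)$. Then $4/5\le E<\beta^2$. We start from an accepted exact minimizer whose $c$ is parallel to $w=(\lambda u,1)$ and whose $\eta$ equals $\eta_{\min}$. By homogeneity we may take $c=[1;u]$, so that its filter entry is $(1,0)$.

*Stage 1.* Here $Z=0$, $P=1$, $e=E$, and $u_4=-5u$. The three points (3.3) have limiting infeasibilities $\sqrt E,\sqrt E,E$. They are accepted because $\sqrt E<\beta$. The fourth is rejected, because

$$\|c_4\|^2\to E^2\,\frac{25u^2+9}{25u^2+1}>E^2 .$$

The exact minimizer has $\hat\eta\to3E>1$ and is rejected by $(1,0)$. Restoration follows.

*Stage 2.* Now $c=0$ and $z=p=[P;-v]$, with $P=3E/2$ and $v=3u\ge6$. Let $V=1+v^2$. Then $a=Pv/V$ and $e=-P/V$. The three limiting infeasibilities are $P/\sqrt V$, $P/\sqrt V$, and $P/V$. These points are accepted, because $P/\sqrt V<\beta E$ and $1/\sqrt V<\beta$. Moreover,

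$$1<u_4=\frac{5v^4-18v^2+17}{2v(v^2-3)}<3v .$$

Thus the first component of $c_4$ has limiting modulus at least $|e|(v^2-3)\,3v/(1+9v^2)>|e|$, and the fourth point is rejected. The exact minimizer has

$$\hat\eta\to Z_3=P\,\frac{V-3}{V}\ge\frac65\cdot\frac{34}{37}>1,$$

so restoration follows again.

*Stage 3.* Now $c=0$ and $z=p=[Z_3/2;u']$, where $u'=v-2/v\in(2u,v)$. The Cauchy point has limiting infeasibility at least $Z_3/(2\sqrt V)>P/V$, and is rejected by the last entry of Stage 2. The exact minimizer has $\hat\eta\to Z_3/2<3/4$ and $\hat\omega=0$, and is accepted.

*Stage 4.* Now $z=0$ and $c=[-Z_3/2;u']$. The Cauchy step multiplies $\eta$ by a factor that tends to $u'/\sqrt{1+u'^2}>\beta$, and is rejected. For $t>0$, the exact minimizer has $\hat c=t(I+tM)^{-1}Mc$. For small $t$, it is accepted and has the smallest infeasibility in the filter.

All comparisons above are strict. Fix $\lambda$ small and then $\Theta$ large. By continuity, the same decisions are made whenever $t\|M\|$ is small and the initial direction of $c$ lies in a small open neighborhood $\mathcal N$ of $\pm w/\|w\|$. Take $M=ww^T+\mu I$. In Stage 4, $w^Tc$ is bounded away from zero. Hence, for small $\mu>0$ and $h$, the direction of $\hat c$ lies in $\mathcal N$, and the four stages repeat forever.

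Each cycle multiplies $\rho$ by four and $\eta$ by $O(h/\rho)$, so both $x$ and $y$ tend to zero. The cycle is entered from every starting point sufficiently close to the state at the beginning of Stage 4. □

The mechanism is visible in Stage 1. Three points are accepted, each with a reasonable infeasibility, but their multiplier updates add up in the same direction. The step that corrects the accumulated error is then too infeasible for the filter.

### 3.3 Prescribed inner errors

The next lemma provides the counterexamples for our two sharp results.

**Lemma 1** *Let $b=\inf\varphi>0$ and $K\ge1$. Suppose that real numbers $s_0=0,s_1,\dots,s_{K+1}$, with $s_K\neq0$, satisfy*

$$|s_1|<q,\qquad |s_{i+1}|<q\,|2s_i-s_{i-1}|,\qquad |s_i-s_{i-1}|<b\qquad(1\le i\le K),$$

*and $|s_{K+1}-s_K|>\beta$. Let Algorithm 1 use (S3), and let it also use (S1) if $s_{K+1}\ne0$. Then there are a problem (3.1) with $n=2$ and a run satisfying (G) in which $\rho_k\to\infty$ and all iterates and trial pairs converge to the solution.*

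**Proof** Take $M=I$, so that the optimality gap is proportional to $\|\hat z\|^2$ and (G) reads $\|\hat z\|\le q\|c+z\|$. Put $z_0=0$, $z_i=(\delta/i,s_i)$ for $1\le i\le K$, and $z_{K+1}=(0,s_{K+1})$. For small $\delta>0$, these vectors satisfy the assumed inequalities in norm. Choose $J=\Theta\operatorname{diag}(1,\sqrt\lambda)$, with $\lambda$ small and $\Theta$ large, such that

$$\rho_0(\|Jz_i\|-\|Jz_{i+1}\|)\ge1\qquad(1\le i<K).\tag{3.4}$$

Start with $y\neq0$, and let the solver return exact minimizers. These have $\hat\eta=\|y\|/(h+\rho)$, so one is accepted after finitely many doublings. Each further exact minimizer multiplies $\eta$ by $t/(1+t)$, which is less than $\beta$ for small $h$, and is accepted. We continue until $R:=\eta$ equals $\eta_{\min}$ and $\rho R$ is as small as we wish.

In the next $K+1$ iterations, let the solver return the points with $\hat z=Rz_1,\dots,Rz_{K+1}$. By (3.2), their constraint values are $R(z_i-z_{i-1}+O(t))$. Hence they satisfy (G) if $h$ is small.

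The first $K$ points have $\hat\eta<bR$. They are therefore acceptable to all older entries, and they do not satisfy (S1), since $U=R$. By (3.4), each is also acceptable to its predecessors. The last point has $\hat\eta>\beta R$, so it satisfies (S1) and is rejected by the entry $(R,0)$. If $s_{K+1}=0$, it also satisfies (S3).

The penalty therefore doubles. At this stage $y=-\rho R(z_K+O(t))\neq0$, and we repeat the construction. All iterates of one repetition are $O(\rho R)$, and we choose $\rho R\le2^{-j}$ in repetition $j$. □

## 4 Boundedness proof

We now return to (NLP). In this section the restoration phase may return any acceptable point.

**Assumption 4.1**

**A1** The pair $(x^*,y^*)$ is a KKT point, and $\xi^T\nabla^2_{xx}\mathcal L_0(x^*,y^*)\xi>0$ for all nonzero $\xi$ in the tangent cone $T_X(x^*)$ with $J\xi=0$ and $\nabla f(x^*)^T\xi=0$. Here $J$ is the Jacobian of $c$ at $x^*$.

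**A2** There are infinitely many outer iterations. The iterates and the trial pairs $(\hat x,\hat y)$ converge to $(x^*,y^*)$, and $r_k\to0$.

Without bounds, the condition $r_k\to0$ follows from the convergence of the iterates. Let $f^*=f(x^*)$, and let $\mathcal Y$ be the polyhedron of multipliers at $x^*$, which may be unbounded. Let $\pi(y)$ be the projection of $y$ onto $\mathcal Y$, and write $d(y)=\|y-\pi(y)\|$ and $d_k=d(y^{(k)})$.

*Outline of the proof.* We first collect local estimates and derive a recursion for the optimality gap. The recursion gives the threshold for $q$. We then show that (S3) requires a large multiplier error, and that a decaying envelope prevents such an error from accumulating.

**Lemma 2** *Under A1, there exist $C,\bar\rho>0$ such that, for all $x\in X$ near $x^*$ and all $y$ near $y^*$,*

$$\|x-x^*\|+d(y)\le C\bigl(\eta(x)+\nu(x,y)\bigr),\tag{4.1}$$

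$$\mathcal L_{\bar\rho}(x,\pi(y))\ge f^*,\tag{4.2}$$

$$\mathcal L_0(x,y)\le f^*+C\,r(x,y)^2.\tag{4.3}$$

**Proof** Near a KKT pair that satisfies second-order sufficiency, the distance to $x^*$ plus the distance to the multiplier set is at most a constant times the KKT residual, with complementarity measured by the componentwise minimum (Hager and Gowda 1999; see also Izmailov and Solodov 2014, Sect. 1.3). As multipliers of the finite bounds, take the positive and negative parts of $\nabla_x\mathcal L_0(x,y)$. The residual is then $O(\eta+\nu)$, which gives (4.1).

Inequality (4.2) is a weak form of a growth estimate of Fernández and Solodov (2012), and we include the argument. If it fails, there are $x_i=x^*+t_i\xi_i\in X$ and $\pi_i\in\mathcal Y$ with $t_i\downarrow0$, $\|\xi_i\|=1$, $\xi_i\to\xi$, $\pi_i\to y^*$, and $\mathcal L_i(x_i,\pi_i)<f^*$. Taylor expansion gives

$$t_i\nabla_x\mathcal L_0(x^*,\pi_i)^T\xi_i+\tfrac i2\|c(x_i)\|^2+\tfrac12t_i^2\,\xi^T\nabla_{xx}^2\mathcal L_0(x^*,y^*)\xi\le o(t_i^2).$$

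The first two terms are nonnegative. It follows that $J\xi=0$, that $\nabla f(x^*)^T\xi=0$, and that the curvature along $\xi\in T_X(x^*)$ is nonpositive. This contradicts A1.

Finally, the definition of $\omega$ gives $\nabla_x\mathcal L_0(x,y)^T(x-x^*)\le\omega\|x-x^*\|$. Since $\mathcal L_0(x^*,y)=f^*$, Taylor expansion at $x$ and (4.1) give (4.3). □

For $\rho\ge2\bar\rho$, put $\rho'=\rho-\bar\rho$ and $w=(y-\pi(y))/\rho'$. Completing the square gives

$$\mathcal L_\rho(x,y)-f^*+\frac{d(y)^2}{2\rho'}=\mathcal L_{\bar\rho}(x,\pi(y))-f^*+\frac{\rho'}2\|c(x)-w\|^2.\tag{4.4}$$

By (4.2), we can write this quantity as $\frac12\rho'g(x,y)^2$, where

$$g(x,y)\ge\|c(x)-w\|.\tag{4.5}$$

With $\rho=\rho_k$, we define the scaled gap $p_k=g(x^{(k)},y^{(k)})$ and the scaled multiplier error $a_k=d_k/\rho'$. The next lemma shows how they evolve.

**Lemma 3** *Let Assumption 4.1 and (G) hold, and suppose that $\rho_k\to\infty$. There is a constant $C_0$ such that, for all large $k$ and with $\theta=C_0/\sqrt{\rho_k}$,*

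$$p_k\le\eta_k+\theta r_k,\qquad a_k\le\theta r_k,\tag{4.6}$$

*and every trial point of iteration $k$ satisfies*

$$\hat\eta\le qp_k+(1+\theta)a_k.\tag{4.7}$$

*If iteration $k$ ends without a switch, then*

$$p_{k+1}\le qp_k+\theta a_k+(1+\theta)\eta_{k+1},\qquad a_{k+1}\le qp_k+\theta a_k+\theta\eta_{k+1}.\tag{4.8}$$

**Proof** By (4.1) and (4.3), $a_k=O(r_k/\rho)$ and $p_k^2\le\eta_k^2+O(r_k^2/\rho)$. This gives (4.6).

Let $y=y^{(k)}$, and let $\xi_1,\dots,\xi_N$ generate the cone $T_X(x^*)$. The polyhedron $\mathcal Y$ is defined by the inequalities $(J\xi_i)^Ty\le\nabla f(x^*)^T\xi_i$. The vector $w$ is normal to $\mathcal Y$ at $\pi(y)$. By Carathéodory's theorem, it is a nonnegative combination of linearly independent vectors $J\xi_i$ that belong to active inequalities. There are only finitely many such families. Hence $w=J\xi$, where

$$\xi\in T_X(x^*),\qquad \nabla_x\mathcal L_0(x^*,\pi(y))^T\xi=0,\qquad \|\xi\|=O(a_k).$$

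For large $k$, the point $\bar x=x^*+\xi$ lies in $X\cap B$. Both $\mathcal L_{\bar\rho}(\bar x,\pi(y))-f^*$ and $\|c(\bar x)-w\|$ are $O(a_k^2)$. Since $a_k=O(1/\rho)$, (4.4) gives $g(\bar x,y)\le\theta a_k$.

By (G) and monotonicity, every trial point satisfies $\ell_k(\hat x)\le q^2\ell_k(x^{(k)})+(1-q^2)\ell_k(\bar x)$. Therefore

$$\hat g:=g(\hat x,y)\le qp_k+\theta a_k.$$

Now (4.7) follows from (4.5) and $\|w\|=a_k$.

Suppose that $\hat x$ is accepted, and put $c=c(\hat x)$ and $b=\rho/\rho'\le1+\theta$. The multiplier update gives

$$a_{k+1}\le\|w-bc\|\le\hat g+\theta\|c\|.$$

The update raises $\mathcal L_\rho$ by $\rho\|c\|^2$, so

$$p_{k+1}^2=\hat g^2+2b\|c\|^2+a_{k+1}^2-a_k^2\le\hat g^2+2b\,c^T(c-w)+b^2\|c\|^2\le(\hat g+b\|c\|)^2 .$$

This proves (4.8). □

We can now treat the published envelope.

**Lemma 4** *Let $\varphi\equiv\beta$, and let the tests be (S1) and (S3). If Assumption 4.1 and (G) hold with $q<1/3$ and $q+2q^2<\beta$, then $\rho_k$ is bounded.*

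**Proof** Put $U_i=\max\{\eta_i,\omega_i/(\gamma+\tau)\}$. If (S3) holds, then some entry $l$ has $\hat\eta>\beta\eta_l$ and $\omega_l<\hat\omega+\gamma\hat\eta\le(\gamma+\tau)\hat\eta$. Thus either test implies

$$\hat\eta\ge\beta U_l\quad\text{for some entry }l.\tag{4.9}$$

Suppose that $\rho_k\to\infty$. Since $U_i>0$ and $U_i\to0$, there are arbitrarily large $s$ with $U_s\le U_l$ for all $l\le s$. Let $k\ge s$ be the first iteration from $s$ onward that switches. By (4.9), its last trial point has $\hat\eta\ge\beta U_i$ for some $s\le i\le k$.

The penalty is constant from $i$ to $k$. By (4.7) and (4.8), the vector $(p,a)^T$ is bounded componentwise at each step by $A_\theta$ times its predecessor, where $A_\theta$ is nonnegative and

$$A_\theta\to A_0=\begin{pmatrix}2q&1\\ q&0\end{pmatrix}\qquad\text{as }\theta\to0.$$

By (4.6) and (4.7),

$$\hat\eta\le U_i\,(q,\;1+\theta)\,A_\theta^{\,k-i}\,\bigl(1+O(\theta),\;O(\theta)\bigr)^T .$$

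The spectral radius of $A_0$ is $q+\sqrt{q^2+q}<1$, so the powers of $A_\theta$ decay uniformly for small $\theta$. Hence $\hat\eta\le(\sup_jh_j+o(1))U_i$ as $s\to\infty$, where $h_j=(q,1)A_0^j(1,0)^T$. These numbers satisfy

$$h_0=q,\qquad h_1=q+2q^2,\qquad h_{j+1}=2qh_j+qh_{j-1}.\tag{4.10}$$

Because $3q<1$, their supremum is $h_1<\beta$. This contradicts $\hat\eta\ge\beta U_i$. □

For general envelopes, let $m_k>0$ be the smallest value of $r_l$ among the entries of $\mathcal F_k$.

**Lemma 5** *Let Assumption 4.1 hold, and suppose that $\rho_k\to\infty$. If $k$ is large and (S3) holds in iteration $k$, then $d_k\ge\delta\rho_km_k$, where $\delta=\beta/(4+4\tau)$.*

**Proof** Let entry $l$ reject the trial point. Either $\hat\omega>r_l$, or else $\eta_l<\hat\eta/\beta$ and $\omega_l<\hat\omega+\gamma\hat\eta$. In both cases $\hat\eta+\hat\omega>\beta r_l/2$, and hence $\hat\eta>2\delta m_k$.

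Since $\mathcal L_0(\hat x,\hat y)=\mathcal L_0(\hat x,y^{(k)})+\rho_k\hat\eta^2$, inequalities (4.2) and (4.3) give

$$(\rho_k-\bar\rho/2)\hat\eta^2-d_k\hat\eta\le\mathcal L_0(\hat x,\hat y)-f^*\le C(1+\tau)^2\hat\eta^2 .$$

For large $k$, this implies $d_k\ge\rho_k\hat\eta/2$. □

The last lemma shows that a decaying envelope does not let the multiplier error reach this size.

**Lemma 6** *Let (S3) be the only test, and let Assumption 4.1 hold. Then $\rho_k$ is bounded in each of the following cases:*

*(a) $\varphi(t)\to0$ as $t\to\infty$, and (G) holds for some $q<1$;*

*(b) $\int_0^\infty\varphi<\infty$, and (C) holds.*

**Proof** Suppose that $\rho_k\to\infty$. In both cases $\varphi(t)\to0$. We choose, in this order, a large integer $N$, a large $T\ge1$ with $N\varphi(T)\le\delta/2$, and a large iteration index.

Call $i$ *good* if $\omega_i\le Tm_i$, and *bad* otherwise. By (2.1), every iterate satisfies $\eta_i\le m_i/\gamma$. A bad iterate has $m_i=m_{i-1}$, and its $\omega_i$ exceeds the dual infeasibility of the entry that defines $m_i$. It therefore satisfies the first alternative in (2.1) for that entry:

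$$\eta_i\le m_i\,\varphi(\omega_i/m_i)\le m_i\,\varphi(T).\tag{4.11}$$

There are infinitely many good indices, since otherwise $m_i$ would be eventually constant and $\omega_i$ would not tend to zero.

Take a large good index, and let $k'$ be the first switching iteration from that index onward. Let $s\le k'$ be the last good index. Both $\rho=\rho_i$ and $m=m_i$ are constant for $s\le i\le k'$. Put

$$\zeta_i=\frac{d_i}{\rho m},\qquad e_i=\frac{\eta_i}{m}.$$

By (4.1), $\zeta_s\le C(T+1/\gamma)/\rho<\delta/2$. By Lemma 5, $\zeta_{k'}\ge\delta$. Let $k>s$ be the first index with $\zeta_k\ge\delta$. The multiplier update and (4.11) give $|\zeta_i-\zeta_{i-1}|\le e_i\le\varphi(T)$ for $s<i\le k$. It follows that

$$k-N>s,\qquad \zeta_i\le2\quad(s\le i\le k),\qquad \zeta_i\ge\delta/2\quad(k-N\le i\le k).\tag{4.12}$$

*Case (a).* We may assume that $\theta\le1$ and, by (4.6), that $p_s\le2m/\gamma$. By (4.12), $a_i\le4m$ for $s\le i\le k$. Hence (4.8) gives

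$$p_{i+1}\le qp_i+(4\theta+2\varphi(T))m\quad(s\le i<k),\qquad a_k\le p_{k-1}+5\theta m .$$

Since $a_k\ge\delta m$ and $k-1-s\ge N$, we obtain

$$\delta\le\frac{2q^N}{\gamma}+\frac{4\theta+2\varphi(T)}{1-q}+5\theta .$$

This is false when $N$, $T$, and $s$ are large.

*Case (b).* We first bound $\sum e_i^2$ by an area argument of the kind used by Fletcher et al. (2002). For $s<i\le k$ with $\eta_i>0$, consider the rectangle

$$(\beta\eta_i,\eta_i]\times(\omega_i-\gamma\beta\eta_i,\omega_i].$$

If $i<j$ and the two $\eta$-intervals meet, then $\eta_j>\beta\eta_i$. In that case (2.1) gives $\omega_j\le\omega_i-\gamma\eta_j<\omega_i-\gamma\beta\eta_i$. Thus the rectangles are disjoint. By (4.11) and $\omega_i>m\ge\eta_i$, they lie in the set $\{\omega>0,\ 0<\eta\le m\varphi(\omega/m)\}$. Comparing areas, we find

$$\sum_{i=s+1}^ke_i^2\le\Sigma:=\frac1{\gamma\beta(1-\beta)}\int_0^\infty\varphi .\tag{4.13}$$

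Next, let $v_i=(\mathcal L_\rho(x^{(i)},y^{(i)})-f^*)/(\rho m^2)$. For large $s$, (4.3) gives $v_s\le\gamma^{-2}$, and (4.2) gives $v_k\ge-\zeta_ke_k\ge-2$.

The norm in (C) equals $\hat\nu_i=\nu(x^{(i)},y^{(i)}-\rho c(x^{(i)}))$. Since $\nu$ is Lipschitz in $y$, uniformly for $x$ near $x^*$, (4.1) gives $d_i\le C_1(\hat\nu_i+\rho\eta_i)$ for a constant $C_1$. Thus $\hat\nu_i^2\ge d_i^2/(2C_1^2)-\rho^2\eta_i^2$. The multiplier update raises $\mathcal L_\rho$ by $\rho\eta_{i+1}^2$. Therefore $v_{s+1}\le v_s+e_{s+1}^2$, and (C) gives

$$v_{i+1}\le v_i-\frac{\sigma\zeta_i^2}{2C_1^2}+\sigma e_i^2+e_{i+1}^2\qquad(s<i<k).$$

Summing and using (4.12) and (4.13), we obtain

$$\frac{N\sigma\delta^2}{8C_1^2}\le2+\gamma^{-2}+(1+\sigma)\Sigma .$$

The right-hand side does not depend on $N$ or $T$, so this is false for large $N$. □

We combine these lemmas with Lemma 1 to obtain our two main results.

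**Theorem 3** *Consider Algorithm 1 with $\varphi\equiv\beta$ and tests (S1) and (S3), and let*

$$q^*=\min\Bigl\{\frac13,\ \frac{\sqrt{1+8\beta}-1}{4}\Bigr\}.$$

1. *If $q<q^*$, then the penalty is bounded in every run that satisfies Assumption 4.1 and (G).*
2. *If $q>q^*$, then some strictly convex QP in two variables has a run that satisfies Assumption 4.1 and (G), and in which $\rho_k\to\infty$.*

**Proof** Part 1 is Lemma 4. For part 2, note that $q^*<\beta$, and choose $q'$ with $q^*<q'<\min\{q,\beta\}$. Define $h_j$ by (4.10) with $q'$ in place of $q$. Each $h_j$ is strictly increasing in $q'$, so we may assume that none equals $\beta$. We have $h_0<\beta$, and either $h_1>\beta$, or $q'>1/3$ and $h_j\to\infty$. Let $K\ge1$ be the first index with $h_K>\beta$.

Put $s_0=0$, $s_1=q'$, and $s_{i+1}=-q'(2s_i-s_{i-1})$. The signs alternate, and $|s_{i+1}-s_i|=h_i$. Hence Lemma 1 applies. □

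**Theorem 4** *Consider Algorithm 1 with envelope $\varphi$ and test (S3) only.*

1. *The penalty is bounded, for every $q<1$ and every run that satisfies Assumption 4.1 and (G), if and only if $\varphi(t)\to0$ as $t\to\infty$.*
2. *If $\int_0^\infty\varphi<\infty$, then the penalty is bounded in every run that satisfies Assumption 4.1 and (C).*

**Proof** By Lemma 6, only the necessity in part 1 remains. Suppose that $b=\inf\varphi>0$. Put $s_i=\frac b2\sqrt i$ for $0\le i\le K$, where $K$ is so large that $s_K>\beta$, and put $s_{K+1}=0$. Then $|s_i-s_{i-1}|\le b/2$ for $1\le i\le K$. Strict concavity gives $0\le s_{i+1}<2s_i-s_{i-1}$ for these $i$. Hence the hypotheses of Lemma 1 hold for some $q<1$. □

**Remark 1** Test (S2) must be replaced in Theorem 3, because with it no $q>0$ suffices. To see this, use the construction of Lemma 1 with $K=1$, $0<s_1<\min\{q,\beta\}$, and $s_2=0$. The exact minimizer then has $\hat\eta=(1+O(t))\eta_{\min}$, and (S2) holds in every repetition.

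**Remark 2** Leyffer and Vanaret (2020, Remark 1) suspect that the penalty is bounded for complementarity-constrained problems with strongly stationary solutions. For the published method without its optional steps, this fails. Add to the problem of Theorem 1 two variables $x_2,x_3\ge0$, the constraint $x_2x_3=0$, and the cost $x_2+x_3$. Start them at zero, where a bound-constrained solver leaves them. The solution is strongly stationary, and the run is unchanged.

On the other hand, strongly stationary points are KKT points of the equivalent nonlinear program (Fletcher et al. 2006). Since Theorems 3 and 4 need no constraint qualification, they establish the suspected behavior for the modified methods under Assumption 4.1.

**Remark 3** We use $\omega$ instead of $\nu$ because (4.3) can fail for $\nu$ at points close to, but not on, a bound with a nonzero multiplier. If strict complementarity holds and the iterates and trial points eventually lie on the active bounds, then eventually $\nu=\omega$. In that case our proofs apply to either measure.

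## 5 Conclusions

A filter with a vertical edge accepts any sufficiently feasible point, however poor its multiplier estimate. We have shown that the resulting errors can force infinitely many penalty increases on strictly convex QPs. For convergent runs under second-order sufficiency, and with a relative switching test, there are two remedies. One can solve the subproblems more accurately than the threshold of Theorem 3. Alternatively, one can bend the edge of the envelope as in Theorem 4, which needs no forcing sequence and, for envelopes of finite area, only Cauchy decrease.

Several questions remain. We have assumed convergence of the iterates, not proved it. We have not settled the borderline case $q=q^*$, or found the slowest decay of $\varphi$ for which (C) suffices. Finally, the optional second-order step would solve our quadratic examples at once, and we have not studied its effect on degenerate nonlinear problems.
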